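# THE PRICE OF INDEPENDENCE IN SPECULATIVE DECODING: SHARP ONE-ROUND BOUNDS AT EQUAL EXPECTED COST

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent proposals can beat independent and identically distributed (IID) drafts in speculative decoding. Inside a fixed branching tree, their advantage can grow without bound with depth. We determine the largest possible advantage when the IID drafter may choose its own law.

For every random draft tree with $N$ nodes in expectation, we construct IID chains of random length, with $N$ tokens in expectation, that attain at least $1-1/e$ of the tree's expected accepted length in one round. The chain law depends only on the tree's node marginals. The guarantee holds for every target and depth, even if the tree is coupled with the target. The verifier is exact and reads the target only on drafted prefixes. In this generality it carries a residual distribution into later rounds. A verifier that carries nothing attains the same constant against all deterministic trees, and against fixed-shape random trees whose verification is exact at each slot.

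With $\kappa N$ tokens the constant is $1-e^{-\kappa}$ for $\kappa\le1$ and $1-1/(e\kappa)$ for $\kappa\ge1$. It is optimal for every $\kappa$. For deterministic trees and dependent chains, the optimal constant at equal expected cost is $3/4$.

## 1 Introduction

Speculative decoding checks drafted tokens in one parallel call to a target model and returns an exact sample (Leviathan et al., 2023; Chen et al., 2023). The drafts may be independent chains (Sun et al., 2023) or a tree that shares prefixes and coordinates its branches (Miao et al., 2024; Chen et al., 2024; Li et al., 2024). For a given token budget, how much can all this structure gain over independence?

At a single position the answer is known. Anonymous (2027) attains the optimal acceptance of IID proposals, exceeds it by stratification, and compares both with a target-aware *Marginal Oracle*. IID proposals always reach $1-1/e$ of that oracle, by the rounding theorem of Oufkir et al. (2024). Anonymous (2027) closes by pointing to the design of dependent proposals as the next problem.

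At greater depth, the possible gain looks much larger. Take a complete binary tree of depth $D$, a uniform draft on two tokens, and a deterministic target. Stratified siblings cover both tokens, so all $D$ tokens are accepted. With independent siblings, the matching slots form a critical branching process. It survives $t$ generations with probability $\Theta(1/t)$, so the expected accepted length is $\Theta(\log D)$. Prefix sharing also looks essential, since writing out the root-to-leaf paths of an $N$-node tree can take $\Theta(N^2)$ tokens.

We show that both advantages shrink to a constant once the budget is redistributed, and that the constant is the single-position one. The key step assigns intensities to chains so that, along *every* root path, the tree's occupancy divided by the chain intensity averages at most one. This inequality does not mention the target, so one chain law serves all targets.

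**Our contributions.** All guarantees concern accepted length in one round and expected token cost.

- **A depth-independent reduction to IID chains.** With residual carry-over, IID chains attain $1-1/e$ of any tree scheme at equal cost (Theorem 3). Without carry-over, they attain the same constant against two broad classes of schemes, and an additive bound against all schemes (Theorem 4).
- **The exact budget trade-off.** We find the optimal constant at every budget ratio, both for IID chains and for dependent chains against deterministic trees (Theorems 5–6).
- **A concave design problem.** With carry-over, maximizing one concave function comes within $1-1/e$ of the best tree, dependence structure and verifier. The ratio tends to one whenever the optimal length varies slowly with the budget (Corollary 7).

## 2 Tree Verification as a Flow Problem

Fix an alphabet $E=[V]$ and a horizon $D$. Nodes are strings of length at most $D$, and $u\preceq v$ means that $u$ is a prefix of $v$. Sums over nodes omit the empty string $\varnothing$. The target $p$ is a law on $E^{D+1}$, with prefix probabilities $p(v)$ and conditionals $p(x\mid v)$.

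A *scheme* is a joint law of a prefix-closed set of nodes $T$, an accepted prefix $A\in T$, and a string $Y\sim p$ with $A\preceq Y$. The round emits $A$ and the next token of $Y$. Its accepted length is $L=|A|$.

The scheme has *profile* $\pi$ if $\mathbb P(v\in T)\le\pi(v)$ for every $v\ne\varnothing$. The size of the profile is $\|\pi\|=\sum_v\pi(v)$. For the actual node marginals, this is the expected number of draft tokens. Subject to its profile, a scheme may depend on $p$ in any way. When $D=1$ and $\pi=nq$ for a draft law $q$, the best scheme is the Marginal Oracle.

A *flow* is a nonnegative function $f$ on nonempty nodes with $f(v)\ge\sum_x f(vx)$, where $f=0$ beyond depth $D$. Equivalently, $f(u)=\sum_{v\succeq u}\lambda_v$ for nonnegative *exit masses* $\lambda_v$. The prefix probabilities of a random string form a flow, which we extend by the value one at $\varnothing$. In particular, the acceptance flow $a(v)=\mathbb P(v\preceq A)$ satisfies

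$$a(v)\le\min\{p(v),\pi(v)\},\qquad \mathbb EL=\sum_v a(v).\tag{1}$$

A scheme is *restartable* if, given the emitted block, the rest of $Y$ follows the conditionals of $p$. In that case $\mathbb P(vx\preceq Y,\ L<|v|)=(p(v)-a(v))\,p(x\mid v)$. Subtracting this from $p(vx)$ gives

$$a(vx)\le a(v)\,p(x\mid v).\tag{2}$$

Other schemes must carry a modified target into the next round, as greedy block verification does (Sun et al., 2025).

An *IID chain proposal* consists of $n$ independent strings $X_1,\dots,X_n$ with a common flow $\mu$. Their lengths may be random, including zero. The *intensity* is $\Lambda=n\mu$. The cost $\|\Lambda\|=\mathbb E\sum_i|X_i|$ charges every occurrence of a repeated prefix. Every flow $\Lambda$ is an intensity: take any positive integer $n\ge\sum_x\Lambda(x)$.

## 3 Verifying IID Chains at Every Depth

We first need a verifier whose acceptance at each node is controlled by the intensity. Put $\varphi(y)=1-e^{-y}$, with $\varphi(\infty)=1$, and

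$$s(v)=\min\{\Lambda(u)/p(u):\ \varnothing\ne u\preceq v,\ p(u)>0\},$$

where an empty minimum is infinite. Define

$$C(p,\Lambda)=\sum_v p(v)\,\varphi\Big(\frac{\Lambda(v)}{p(v)}\Big),\qquad R(p,\Lambda)=\sum_v p(v)\,\varphi(s(v)).\tag{3}$$

Terms with $p(v)=0$ are zero.

**Proposition 1 (Chain verification).** *Every IID chain proposal has two exact verifiers, Carry and Restart, with*

$$\mathbb EL_{\rm Carry}\ge C(p,\Lambda),\qquad \mathbb EL_{\rm Restart}\ge R(p,\Lambda).$$

*Restart is restartable. To emit their block, both read $p(\cdot\mid v)$ only at prefixes of the drafted chains. Given the conditionals of $p$ and $\mu$ there, and uniform random variates, they use $O(n+V\sum_i|X_i|+DV\log(V+1))$ arithmetic operations.*

For chains of equal length, the bound on Carry is implied by the acceptance formula of Lin et al. (2026, Theorem 5.3). We also need random lengths and a restartable version, so we give a separate construction. Appendix A proves it correct.

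**A backward pass assigns uniform ranks.** Cut each chain just before its first token of zero target probability. This leaves $\mu(v)$ unchanged wherever $p(v)>0$. At a node with $\mu(v)>0$, write

$$m_x=\frac{\mu(vx)}{\mu(v)},\quad p_x=p(x\mid v),\quad c_v=\sum_xm_x,\quad F_v(t)=\sum_x\min(m_x,tp_x).$$

If a chain ends at $v$, draw $\xi_v$ uniformly from $(c_v,1)$. If it continues from $v$ with token $x$, set

$$\xi_v=F_v(\xi_{vx}\,m_x/p_x).\tag{4}$$

The chain's *rank* is $\xi_\varnothing$. It is uniform on $(0,1)$ for every target.

**The runner-up determines the winner's law.** Select the chain $Z$ of smallest rank. Let $b$ be the second smallest rank, with $b=1$ if $n=1$. Starting from $\beta_\varnothing=b$, let $t_v$ solve $F_v(t_v)=\beta_v$ if $\beta_v<c_v$, and put $t_v=\infty$ otherwise. On the support of $\mu$, define

$$\beta_{vx}=\min(1,\,t_vp_x/m_x),\qquad \rho_b(v)=\mu(v)\beta_v/b.\tag{5}$$

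Set $\rho_b=0$ elsewhere. Given $b$, the winner has flow $\rho_b$, so single-chain correction applies.

**Algorithm 1: Exact verification of IID chains**

1. Compute every chain's rank by Equation (4).
2. Select the winner $Z$ and record the second smallest rank $b$.
3. Compute $\rho_b$ at the prefixes of $Z$ and their children by Equation (5).
4. For Carry, put $a_b=\min(p,\rho_b)$. For Restart, put $a_b(\varnothing)=1$ and $a_b(vx)=\min\{a_b(v)p(x\mid v),\rho_b(vx)\}$.
5. Draw the accepted prefix and the correction token by Lemma 9, using the flow $a_b$.

## 4 From Arbitrary Trees to IID Chains

### 4.1 One allocation balances every path

A profile need not be a flow, because a node's children can together have more occupancy than the node itself. The next lemma replaces it by a flow of the same size. The lemma applies to any finite rooted tree.

**Lemma 2 (Balanced flow).** *For every $\pi\ge0$ of size $N>0$, there is a flow $\Lambda_\pi$ of size $N$, positive wherever $\pi$ is, whose loads $r(u)=\pi(u)/\Lambda_\pi(u)$ satisfy*

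$$\sum_{u\preceq v}r(u)\le|v|\qquad\text{for every node }v.\tag{6}$$

*Here $r(u)=0$ when $\pi(u)=0$.*

*Proof.* Maximize $\sum_{u:\pi(u)>0}\pi(u)\log\Lambda(u)-\|\Lambda\|$ over the closed cone of flows. The objective is upper semicontinuous, finite at positive flows, and tends to $-\infty$ as $\|\Lambda\|\to\infty$. A maximizer therefore exists, and it is positive on the support of $\pi$.

Adding a positive multiple of the indicator of the path to $v$ gives another flow. The derivative in this direction is $\sum_{u\preceq v}r(u)-|v|$, and it must be nonpositive. The derivative under rescaling is $N-\|\Lambda\|$, and it must vanish. ∎

For an explicit tree with $M$ nodes, $O(\varepsilon^{-1}M\log(M+1))$ operations give a flow of size at most $(1+\varepsilon)N$ satisfying Equation (6), for $0<\varepsilon\le1$. If every slot has the marginal of one draft model $q$, there is a closed form. The chains are then drawn from that same $q$, and only their lengths are chosen. Appendix B proves both facts.

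### 4.2 A guarantee that does not depend on depth

Define

$$\gamma(\kappa)=\begin{cases}1-e^{-\kappa},&0<\kappa\le1,\\[2pt] 1-\dfrac1{e\kappa},&\kappa\ge1.\end{cases}$$

**Theorem 3 (IID chains against every scheme).** *Fix a profile $\pi$ of size $N>0$ and $\kappa>0$. The IID chain proposal with intensity $\Lambda=\kappa\Lambda_\pi$ has expected cost $\kappa N$. For every target $p$ and every scheme for $p$ with profile $\pi$ and accepted length $L$,*

$$\boxed{\ \mathbb EL_{\rm Carry}\ \ge\ C(p,\Lambda)\ \ge\ \gamma(\kappa)\,\mathbb EL.\ }\tag{7}$$

*Proof.* We use $e^{-y}\le1/(ey)$ for $y>0$. For $\kappa\ge1$ it gives $e^{-\kappa/r}\le r/(e\kappa)$. For $\kappa\le1$ it gives $e^{-\kappa/r}\le(r/e)^\kappa$. Both upper bounds are increasing and concave in $r$, and equal $1-\gamma(\kappa)$ at $r=1$. Jensen's inequality and Equation (6) therefore yield

$$\sum_{u\preceq v}\varphi\big(\kappa/r(u)\big)\ge\gamma(\kappa)\,|v|\qquad\text{for every }v.\tag{8}$$

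Since $\varphi$ is concave and $\varphi(0)=0$, the map $z\mapsto z\varphi(c/z)$ is nondecreasing for $c\ge0$. Equation (1) then gives, whenever $a(u)>0$,

$$p(u)\,\varphi\Big(\frac{\Lambda(u)}{p(u)}\Big)\ge a(u)\,\varphi\Big(\frac{\Lambda(u)}{a(u)}\Big)\ge a(u)\,\varphi\big(\kappa/r(u)\big).\tag{9}$$

Sum over $u$ and apply Equation (8) at the random node $A$:

$$C(p,\Lambda)\ge\mathbb E\sum_{u\preceq A}\varphi\big(\kappa/r(u)\big)\ge\gamma(\kappa)\,\mathbb E|A|.\qquad∎$$

Individual nodes may be covered very poorly. Equation (6) ensures that such nodes make up a small fraction of any path that a scheme can accept.

### 4.3 Guarantees without carry-over

A *fixed-shape* proposal fills a deterministic rooted tree of $N$ nonroot slots with random tokens. Slot $\sigma$ carries the string $X_\sigma$ read from the root, with a prescribed marginal $q_\sigma$. Dependence between slots is arbitrary. The verifier chooses a slot $S$ and accepts $A=X_S$.

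Put $a_\sigma(v)=\mathbb P(\sigma\preceq S,\ X_\sigma=v)$. Call the scheme *slotwise exact* if, for all $\sigma,v,x$,

$$\mathbb P(\sigma\preceq S,\ X_\sigma=v,\ vx\preceq Y)=a_\sigma(v)\,p(x\mid v).\tag{10}$$

In words, the next token follows the target even for an observer who knows which slot has been reached. This holds whenever a verifier walks down one slot at a time and applies an exact single-position rule to freshly drawn children. Examples are recursive rejection sampling, with or without replacement, and the Stratified verifier of Anonymous (2027) run at each slot.

For a deterministic tree, it is optimal by Equation (1) to sample $Y$ and follow it until it leaves the tree. That verifier is slotwise exact.

**Theorem 4 (Restartable guarantees).** *Fix $\kappa>0$. In each case below, one target-independent intensity $\Lambda$ of size $\kappa N$ satisfies the stated bound for every target.*

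*(a) Fix a shape with $N$ slots and its slot marginals. Every slotwise exact scheme satisfies $R(p,\Lambda)\ge\gamma(\kappa)\mathbb EL$. In particular, this bound holds for a deterministic tree with any verifier.*

*(b) Let $\pi(v)=w_{|v|}q(v)$, where $q$ is a law on $E^D$, $0<w_1\le\dots\le w_D$, and $\sum_tw_t=N$. Take $\Lambda=(\kappa N/D)q$. Every restartable scheme with profile $\pi$ satisfies $R(p,\Lambda)\ge\gamma(\kappa)\mathbb EL$.*

*(c) Let $\pi$ be any profile of size $N$ and take $\Lambda=\kappa\Lambda_\pi$. Every scheme with profile $\pi$ satisfies*

$$R(p,\Lambda)\ge\sum_{t=1}^D\Big(\mathbb P(L\ge t)-\frac1\kappa\Big)_+.\tag{11}$$

Appendix C gives the proof. Part (b) covers every fixed shape with all leaves at depth $D$ and all slot marginals given by $q$. If $\kappa N/D$ is an integer, the replacement is that many ordinary length-$D$ drafts from $q$, and its cost is deterministic.

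The right side of Equation (11) is the mean of $L$ after its largest $1/\kappa$ fraction of outcomes is set to zero. For large $\kappa$, Restart therefore matches every scheme except for the contribution of its rare longest acceptances.

## 5 The Exact Dependence Frontier

A tree differs from IID chains in two ways: it coordinates its paths, and it pays for shared prefixes once. Allowing dependent chains isolates the second effect. Put $\delta(\kappa)=\kappa$ for $\kappa\le1/2$ and $\delta(\kappa)=1-1/(4\kappa)$ for $\kappa\ge1/2$.

**Theorem 5 (Dependent chains).** *For every deterministic tree with $N$ nonroot nodes and every $\kappa>0$, there is a target-independent random collection of its root paths with expected total length $\kappa N$ and the following property. For every target, a restartable verifier on these paths attains at least $\delta(\kappa)$ times the tree's optimal expected accepted length.*

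**Theorem 6 (Sharpness).** *For all $\kappa,\varepsilon>0$, there is a deterministic tree with $N$ nonroot nodes and a finite family of targets with the following property. Every target-independent IID chain proposal of expected cost at most $\kappa N$, under any verifier, attains at most $\gamma(\kappa)+\varepsilon$ times the tree's accepted length on average over the family. The same statement holds for arbitrary target-independent collections of chains, with $\delta$ in place of $\gamma$.*

Appendix D proves both theorems. It also shows that $\gamma$ stays optimal against fixed-shape random trees when the IID chains pay only once for repeated prefixes.

| Proposal of expected cost $\kappa N$ | Compared with | Optimal fraction | At $\kappa=1$ |
|---|---|---|---|
| IID chains, Carry | every scheme | $\gamma(\kappa)$ | $1-1/e$ |
| IID chains, Restart | schemes in Theorem 4(a,b) | $\gamma(\kappa)$ | $1-1/e$ |
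| Dependent chains | deterministic trees | $\delta(\kappa)$ | $3/4$ |

At $\kappa=1$, the IID bound is already approached at depth one, by Stratified with a uniform draft on $n\to\infty$ tokens and $n$ slots. Depth, prefix sharing and target-aware coupling thus add nothing to the worst-case gain of single-position stratification. Depth does matter when $\kappa>1$, where the worst-case loss decays only as $1/\kappa$.

**Proposal design becomes concave.** Fix any distribution over targets, representing the drafter's uncertainty. Take the targets to be laws on infinite strings, so that any finite horizon is allowed. Let $L^*(N)$ be the supremum of mean accepted length over finitely supported profiles of size at most $N$, with a separate scheme allowed for each target. Over finitely supported flows, define

$$I(N)=\sup_{\|\Lambda\|\le N}\mathbb E_p\,C(p,\Lambda)=\sup_{\|\Lambda\|\le N}\mathbb E_p\,\mathbb E_{Y\sim p}\sum_{t\ge1}\varphi\Big(\frac{\Lambda(Y_{1:t})}{p(Y_{1:t})}\Big).\tag{12}$$

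The objective is concave in $\Lambda$ and the constraints are linear. Target rollouts and their probabilities give an unbiased estimate of it. Carry attains at least the objective value of any feasible $\Lambda$.

**Corollary 7 (Design and scaling).** *For every $\kappa>0$,*

$$L^*(N)\ge I(N)\ge\gamma(\kappa)\,L^*(N/\kappa).$$

*If $L^*(N/\kappa)/L^*(N)\to1$ for every fixed $\kappa$, then $I(N)/L^*(N)\to1$. If $L^*(N)=c\log N+O(1)$, then $I(N)\ge L^*(N)-c\log\log N-O(1)$. The lower bounds also hold with $R$ in place of $C$ when $L^*$ is restricted to fixed-shape slotwise exact schemes whose shape and slot marginals are target-independent.*

*Proof.* Carry is a scheme with profile $\Lambda$, which gives the upper bound. Theorem 3, applied to profiles of size at most $N/\kappa$, gives the lower bound. For the limit, let $N\to\infty$ and then $\kappa\to\infty$. For the logarithmic case, take $\kappa=\log N$. For $R$, use Theorem 4(a). ∎

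## 6 Related Work

**Single-position bounds.** Sun et al. (2023) formulated multi-draft verification as optimal transport and gave a $1-1/e$ approximation for a fixed IID law. Oufkir et al. (2024) proved the tight $1-1/e$ ratio between shared-randomness and non-signaling channel simulation. Their rounding is essentially Theorem 3 at depth one and equal cost. Our comparison class extends the Marginal Oracle of Anonymous (2027) to arbitrary trees.

**Verification of sequences.** Lemma 9 restates block verification and its greedy variant (Sun et al., 2025) in terms of flows. Selection followed by correction is due to Khisti et al. (2025) for tokens and Thomas et al. (2026) for paths. The latter also derive Equation (2). Lin et al. (2026) give the value $\sum_vp(v)[1-(1-q(v)/p(v))_+^n]$ for $n$ equal-length drafts with carry-over. Equation (10) is modeled on the local losslessness condition of Weng et al. (2026). These works verify a given proposal, whereas we compare proposals of different shapes at equal cost.

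**Tree design and scaling.** Chen et al. (2024) and Han et al. (2026) optimize tree shapes under specified acceptance or timing models. Hu et al. (2026) identify the optimal acceptance of a deterministic tree. The closest comparison of chains with trees is Pan (2026, Theorem 2). It shows that independent drafts and highest-probability trees from one draft model have the same first-order logarithmic rate, assuming a cross-entropy limit, a probability floor and a tail condition. Theorems 3 and 4 hold at every finite budget and make no assumption on the target.

**Borrowed tools.** The log-optimality argument in Lemma 2 is classical. It appears in optimal design (Kiefer & Wolfowitz, 1960) and in the theory of antiblocking corners (Csiszár et al., 1990). Appendix B uses the iteration of Cover (1984) with the averaging argument of Cohen et al. (2019). Conditioning on the runner-up comes from priority sampling (Duffield et al., 2007). Theorem 5 uses systematic sampling (Madow, 1949).

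## 7 Limitations

The theorems compare one round from a common context and target. They do not bound wall-clock time or the number of calls over a whole response, and we report no experiments. Carry changes the target of later rounds. Restart does not, but its multiplicative guarantee is proved only for the classes in Theorem 4(a,b).

Costs are expectations. The total length of the IID chains has variance at most $D\|\Lambda\|$, but we prove no general result under a hard cap.

The verifiers need the conditionals of the chain law. These are explicit for deterministic trees and for slots with a common draft marginal. For other implicitly specified trees, they may be expensive to compute.

## 8 Conclusion

At equal expected cost, and with residual carry-over allowed, no draft tree exceeds the best IID chains by more than a factor $e/(e-1)$ in one-round accepted length. For deterministic trees, prefix sharing alone is worth at most $4/3$. Both factors are optimal, and both follow from one allocation that balances every root path.

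## A The Chain Verifiers

**Proof outline.** Lemma 8 computes the joint law of a chain and its rank. Lemma 9 realizes a prescribed acceptance flow from one chain. Conditioning on the runner-up combines the two.

### A.1 Ranks and thresholds

**Lemma 8 (Uniform ranks).** *The rank of a chain $X$ is uniform on $(0,1)$. For $b\in(0,1]$ and $\mu(v)>0$,*

$$\mathbb P(v\preceq X,\ \xi_\varnothing\le b)=\mu(v)\beta_v\ge\min\{\mu(v),\,b\,p(v)\}.\tag{13}$$

*Proof.* **Step 1: pass a threshold through one node.** After the initial cut, $m_x>0$ implies $p_x>0$. If $c_v>0$, then $F_v$ increases continuously and strictly from $0$ to $c_v$ on the interval $[0,\max_{x:m_x>0}m_x/p_x]$. This interval contains every argument used in Equation (4).

Fix any $\beta_v\in[0,1]$, and define $t_v$ and $\beta_{vx}$ as in Equation (5). On the event $vx\preceq X$,

$$\xi_v\le\beta_v\iff\xi_{vx}\le\beta_{vx}.\tag{14}$$

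For $\beta_v<c_v$, this follows by inverting $F_v$. For $\beta_v\ge c_v$, both sides always hold.

**Step 2: prove uniformity.** We show by downward induction that $\xi_v$ is uniform given $v\preceq X$. This holds by definition when $c_v=0$, which includes depth $D$.

If $\beta_v<c_v$, a chain ending at $v$ has $\xi_v>\beta_v$. Hence

$$\mathbb P(\xi_v\le\beta_v\mid v\preceq X)=\sum_{x:m_x>0}m_x\beta_{vx}=F_v(t_v)=\beta_v.$$

If $\beta_v\ge c_v$, continuing chains contribute $c_v$ and ending chains contribute $\beta_v-c_v$. This completes the induction. Iterating Equation (14) from the root now gives the equality in Equation (13).

**Step 3: bound the thresholds.** We show that $\beta_v\ge\min\{1,bp(v)/\mu(v)\}$. This holds at the root. If $\beta_v=1$, then $t_v=\infty$ and every $\beta_{vx}$ equals one.

Otherwise the induction hypothesis gives $\beta_v\ge bp(v)/\mu(v)$. Since $F_v(t)\le t$, we have $t_v\ge\beta_v$. Thus $t_vp_x/m_x\ge bp(vx)/\mu(vx)$, as required. ∎

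### A.2 Correction of one chain

**Lemma 9 (Realizing an acceptance flow).** *Let $Z$ have flow $\rho$. Let $a\le\min(p,\rho)$ be the flow of a random string. One can draw $A\preceq Z$ with flow $a$, and then $Y\sim p$ with $A\preceq Y$. If $a$ satisfies Equation (2), the construction can be made restartable. The emitted block uses values only at prefixes of $Z$ and their children.*

*Proof.* Write $a^+(v)=\sum_xa(vx)$. Each denominator below is the probability that the corresponding rule is invoked, so a zero denominator is almost surely never encountered.

**Step 1: choose the accepted prefix.** Scan the prefixes of $Z$ from longest to shortest. At $v$, stop and set $A=v$ with probability

$$\frac{a(v)-a^+(v)}{\rho(v)-a^+(v)}\in[0,1].$$

By downward induction, the scan stops strictly below $v$ with probability $a^+(v)$. It therefore reaches $v$ with probability $\rho(v)-a^+(v)$, and $\mathbb P(v\preceq A)=a(v)$. At the root the stopping probability is one.

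**Step 2: complete the string.** Start from $A$. At each current node $v$, append $x$ with probability

$$\frac{p(vx)-a(vx)}{p(v)-a^+(v)}.\tag{15}$$

Suppose inductively that $\mathbb P(v\preceq Y)=p(v)$. The rule is invoked at $v$ with probability $p(v)-a^+(v)$. Hence

$$\mathbb P(vx\preceq Y)=a(vx)+[p(vx)-a(vx)]=p(vx).$$

The current round emits the first appended token. The remaining conditionals in Equation (15) form the target carried into later rounds.

**Step 3: remove the carry-over under Equation (2).** When $A=v$, draw the first new token with probabilities

$$\frac{a(v)p(x\mid v)-a(vx)}{a(v)-a^+(v)},$$

and draw all later tokens from $p$. Split the event $vx\preceq Y$ according to whether $|A|$ is greater than, equal to, or less than $|v|$. By induction, its probability is

$$a(vx)+[a(v)p(x\mid v)-a(vx)]+[p(v)-a(v)]\,p(x\mid v)=p(vx).\qquad∎$$

### A.3 Proof of Proposition 1

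Condition on all chains and ranks except those of chain $i$, and let $b$ be the smallest of these ranks. Chain $i$ wins exactly when its rank is below $b$. Thus, given the second smallest rank $B=b$, Lemma 8 shows that the winner has flow $\rho_b$ and that its rank $U$ is uniform on $(0,b)$. For every $\theta\ge0$,

$$\mathbb E\min(1,\theta/B)=\mathbb P(U\le\theta)=1-(1-\theta)_+^n\ge\varphi(n\theta).\tag{16}$$

Both choices of $a_b$ in Algorithm 1 are flows of random strings and are bounded by $\min(p,\rho_b)$. The Restart choice satisfies Equation (2). Lemma 9 gives exactness conditional on $B$, and hence unconditionally.

For $p(v)>0$, Equation (13) gives $\rho_b(v)/p(v)\ge\min\{1,\mu(v)/(bp(v))\}$. Therefore

$$\frac{a_b^{\rm Carry}(v)}{p(v)}\ge\min\Big\{1,\frac{\mu(v)}{b\,p(v)}\Big\},\qquad \frac{a_b^{\rm Restart}(v)}{p(v)}=\min_{\varnothing\preceq u\preceq v}\frac{\rho_b(u)}{p(u)}\ge\min\Big\{1,\frac{s(v)}{nb}\Big\}.$$

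Average over $B$ using Equation (16), and sum over $v$.

Each backward step costs $O(V)$ operations. Each forward step along the winner inverts $F_v$ by sorting its breakpoints, at cost $O(V\log(V+1))$. Selection costs $O(n)$ and correction costs $O(DV)$. ∎

## B Computing the Balanced Flow

**Explicit trees.** Let $z$ be a positive probability vector on the support of $\pi$, which has at most $M$ nodes. For $v$ in that support, put

$$\Lambda_z(u)=N\sum_{w\succeq u}\frac{z_w}{|w|},\qquad g_v(z)=\frac1{|v|}\sum_{u\preceq v}\frac{\pi(u)}{\Lambda_z(u)}.$$

Then $\|\Lambda_z\|=N$, and exchanging sums gives $\sum_vz_vg_v(z)=1$. Start from the uniform vector $z^0$ and iterate $z_v^{j+1}=z_v^jg_v(z^j)$. Each iterate is a positive probability vector and takes two passes over the tree.

The function $g_v$ is a positive combination of reciprocals of positive linear functions, so it is log-convex. For the average $\bar z$ of $z^0,\dots,z^{k-1}$,

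$$\log g_v(\bar z)\le\frac1k\sum_{j<k}\log g_v(z^j)=\frac1k\log\frac{z_v^k}{z_v^0}\le\frac{\log M}{k}.$$

Take $k=\lceil\log(M+1)/\log(1+\varepsilon)\rceil$. The flow $(1+\varepsilon)\Lambda_{\bar z}$ then satisfies Equation (6) on the support of $\pi$. Any other node has either zero load sum or the load sum of its longest prefix in the support. The approximation changes only the cost, and the output remains exact.

**A common draft marginal.** Suppose $\pi(v)=w_{|v|}q(v)$, with $q$ a law on $E^D$ and positive widths $w_t$. Let $\bar w_t$ be the slopes of the least concave majorant of $t\mapsto w_1+\dots+w_t$ on $\{0,\dots,D\}$. They are positive, nonincreasing and sum to $N$. Hence $\Lambda_\pi(v)=\bar w_{|v|}q(v)$ is a flow of size $N$.

On a linear piece beginning at a contact point $t_0$, we have $\sum_{t_0<j\le t}w_j/\bar w_j\le t-t_0$. Adding the pieces proves Equation (6). For nondecreasing widths, $\bar w_t=N/D$.

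## C Restartable Guarantees

**Proof outline.** Parts (a) and (b) of Theorem 4 discount the comparison scheme's acceptance flow until Restart dominates it. Part (c) uses a maximal inequality.

For the first two parts, suppose that $a'\ge0$ satisfies, at every nonempty node,

$$a'(vx)\le a'(v)\,p(x\mid v),\qquad a'(v)\le p(v)\,\varphi\big(\Lambda(v)/p(v)\big).\tag{17}$$

Then $a'/p$ is nonincreasing along paths, so $a'(v)\le p(v)\varphi(s(v))$. Consequently $R(p,\Lambda)\ge\sum_va'(v)$.

### C.1 Fixed shapes

**Step 1: construct the intensity.** Apply Lemma 2 to the slot tree with weight one on each nonroot slot. Call the resulting flow $\ell$, and set

$$\Lambda(v)=\kappa\sum_\sigma\ell(\sigma)\,q_\sigma(v).$$

For each child $\tau$ of $\sigma$, we have $\sum_xq_\tau(vx)=q_\sigma(v)$. Since $\ell$ is a flow, so is $\Lambda$. Its size is $\kappa N$.

**Step 2: discount the acceptance.** Put $a'(v)=\sum_\sigma a_\sigma(v)\varphi(\kappa\ell(\sigma))$. Equation (10) implies

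$$\sum_{\tau\text{ child of }\sigma}a_\tau(vx)\le a_\sigma(v)\,p(x\mid v).$$

Together with $\ell(\tau)\le\ell(\sigma)$, this proves the first condition in Equation (17).

Next, $\sum_\sigma a_\sigma(v)=a(v)\le p(v)$ and $a_\sigma(v)\le q_\sigma(v)$. For $p(v)>0$, Jensen's inequality, with the unused weight placed at zero, gives

$$a'(v)\le p(v)\,\varphi\Big(\frac{\kappa\sum_\sigma a_\sigma(v)\ell(\sigma)}{p(v)}\Big)\le p(v)\,\varphi\Big(\frac{\Lambda(v)}{p(v)}\Big).$$

If $p(v)=0$, then $a'(v)=0$. This proves the second condition.

**Step 3: sum along the accepted slots.** Equation (8) on the slot tree yields

$$\sum_va'(v)=\mathbb E\sum_{\sigma\preceq S}\varphi(\kappa\ell(\sigma))\ge\gamma(\kappa)\,\mathbb EL.$$

This proves part (a). ∎

### C.2 Nondecreasing widths

On the support of $q$, the flow $(N/D)q$ has load $r_t=Dw_t/N$ at depth $t$. These loads are nondecreasing and satisfy Equation (6). Put $a'(v)=a(v)\varphi(\kappa/r_{|v|})$.

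Equation (2) and the monotonicity of $r_t$ give the first condition in Equation (17). Equation (9) gives the second. Equation (8) gives $\sum_va'(v)\ge\gamma(\kappa)\mathbb EL$, which proves part (b). ∎

### C.3 Arbitrary schemes

Let $\lambda_w$ be the exit masses of $\Lambda=\kappa\Lambda_\pi$.

**Step 1: prove a maximal inequality.** Fix $y>0$. Consider the nonempty nodes $u$ with $\Lambda(u)<yp(u)$ that have no shorter nonempty prefix with this property. None is a prefix of another, so their target masses sum to at most one. A node $w$ has $s(w)<y$ exactly when it extends one of them. Hence $\sum_{w:s(w)<y}\lambda_w\le y$, and

$$\sum_w\lambda_we^{-s(w)}=\int_0^\infty e^{-y}\sum_{w:s(w)<y}\lambda_w\,dy\le\int_0^\infty ye^{-y}\,dy=1.$$

**Step 2: bound the loss up to depth $k$.** We have $\pi=r\Lambda/\kappa$, and $s$ is nonincreasing along paths. Equation (6) gives

$$\sum_{|v|\le k}\pi(v)e^{-s(v)}=\frac1\kappa\sum_w\lambda_w\sum_{v\preceq w,\ |v|\le k}r(v)e^{-s(v)}\le\frac k\kappa\sum_w\lambda_we^{-s(w)}\le\frac k\kappa.$$

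**Step 3: choose $k$.** By Equation (1), $p(v)\varphi(s(v))\ge a(v)-\pi(v)e^{-s(v)}$. Therefore

$$R(p,\Lambda)\ge\sum_{t=1}^k\Big(\mathbb P(L\ge t)-\frac1\kappa\Big).$$

The summands are nonincreasing in $t$. Taking $k$ to be the number of $t\le D$ with a positive summand proves part (c). ∎

## D Dependent Chains and Sharpness

### D.1 Proof of Theorem 5

Let $\pi$ be the indicator of the tree, and apply Lemma 2 on that tree. Let $\lambda_v$ be the exit masses of $\kappa\Lambda_\pi$. Lay out consecutive half-open intervals of lengths $\lambda_v$ in depth-first order. Draw $U$ uniformly from $[0,1)$, and draft the string $v$ once for each point of $U+\mathbb Z$ in its interval. The expected cost is $\sum_v\lambda_v|v|=\kappa N$.

A node $u$ and its descendants occupy one interval of length $\kappa\Lambda_\pi(u)$. Thus $u$ is a drafted prefix with probability $\min(1,\kappa/r(u))$.

For $\kappa\ge1/2$, use $\min(1,y)\ge1-1/(4y)$ and Equation (6) to obtain

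$$\sum_{u\preceq v}\min\big(1,\kappa/r(u)\big)\ge\delta(\kappa)\,|v|\qquad\text{for every }v\text{ in the tree}.\tag{18}$$

For $\kappa<1/2$, the bound follows from the case $\kappa=1/2$ and the inequality $\min(1,\kappa/r)\ge2\kappa\min(1,1/(2r))$.

The verifier samples $Y$ token by token, independently of $U$, until it leaves the drafted prefixes. This is exact and restartable. Apply Equation (18) to the longest prefix of $Y$ in the original tree, and take expectations. ∎

### D.2 Proof of Theorem 6

**Step 1: construct the instance.** Take a path of $h\ge0$ tokens that then splits into $W\ge2$ disjoint paths of $d\ge1$ tokens each. Thus $D=h+d$ and $N=h+Wd$. Put $y=d/D$. Target $j$ deterministically follows the $j$th root-to-leaf path, so the tree accepts $D$ tokens. We average over uniform $j$.

**Step 2: bound the number of long chains.** Let $M_t$ be the expected number of chains of length at least $t$. This sequence is nonincreasing and sums to at most $\kappa N$. Hence

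$$\frac1d\sum_{t=h+1}^DM_t\le\frac{\kappa N}{D},\qquad\text{and}\qquad\frac{\kappa N}{DW}\to\kappa y\ \text{ as }W\to\infty.\tag{19}$$

**Step 3: treat arbitrary chains.** At depth $t>h$, a chain matches at most one target. Every verifier therefore has $\mathbb P(L\ge t)\le\min(1,M_t/W)$. Jensen's inequality and Equation (19) give

$$\mathbb EL/D\le1-y(1-\kappa y)_++o(1)$$

as $W\to\infty$, uniformly over proposals. Letting the rational number $y$ approach $\min\{1,1/(2\kappa)\}$ gives $\delta(\kappa)$.

**Step 4: treat IID chains.** Let $\mu_{j,t}$ be the probability that one chain matches target $j$ through depth $t>h$. Then $\sum_j\mu_{j,t}\le M_t/n\le1$. By concavity and $-\log(1-z)\le z/(1-z)$,

$$\mathbb P(L\ge t)\le\frac1W\sum_j\big[1-(1-\mu_{j,t})^n\big]\le1-\Big(1-\frac{M_t}{nW}\Big)^n\le\varphi\Big(\frac{M_t}{W-1}\Big).$$

Jensen's inequality over $t$ gives $\mathbb EL/D\le1-ye^{-\kappa y}+o(1)$, uniformly in $n$ and $\mu$. Letting $y$ approach $\min\{1,1/\kappa\}$ gives $\gamma(\kappa)$. ∎

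This tree also belongs to the class in Theorem 4(b), with $q$ uniform on its leaves. The constant $\gamma$ is therefore optimal in both parts (a) and (b).

**Charging repeated prefixes once.** Take $h\ge1$. In the tree and in every target, replace the first token by a uniform token from $Q$ values. The tree still accepts $D$ tokens under a slotwise exact verifier. Suppose the IID chains have at most $\kappa N$ *distinct* nonempty prefixes in expectation.

Fix $\eta\in(0,1)$, and call a first token $x$ heavy if $\Lambda(x)>\eta$. Each heavy token is drafted with probability at least $\varphi(\eta)$, so there are at most $\kappa N/\varphi(\eta)$ of them. Their total target probability vanishes as $Q\to\infty$.

A node $v$ whose first token is not heavy is drafted with probability at least $\varphi(\Lambda(v))\ge(1-\eta)\Lambda(v)$. The chains with such first tokens thus have expected total length at most $\kappa N/(1-\eta)$. Apply Steps 2 and 4 to these chains, requiring a match only in positions $2,\dots,t$. Letting $Q\to\infty$ and then $\eta\to0$ recovers the same upper bound.
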